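# Piecewise Convex Model Selection: The Critical Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given equispaced samples of a function in Gaussian white noise, we select the number of sign changes of its $\ell$-th derivative by least squares, with a penalty of $c\sigma^2\log n$ per sign change. For every $\ell\ge1$ and every real analytic function, we find the critical value of $c$. Above this value the selection is consistent, and below it false change points appear with probability tending to one. The critical value is given by a variational formula in the intrinsic volumes of the cone of $\ell$-monotone sequences. For $\ell=1$ the formula is explicit, and the threshold for consistency at all analytic functions is $3\sqrt3$. We also find the sharp risk of piecewise $\ell$-convex least squares at polynomials of degree less than $\ell$.

## §1. Introduction

A change point should be reported only if it improves the fit by more than noise can. We determine how much that is.

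We observe $y_t=f(t/n)+\sigma\epsilon_t$, $1\le t\le n$, where the $\epsilon_t$ are independent standard normal variables. We also write $f$ for the vector of samples. Fix $\ell\ge1$, and let $K$ be the number of sign changes of $f^{(\ell)}$. These change points are extrema for $\ell=1$ and inflection points for $\ell=2$. Riedel [16] calls the estimation of $K$ the model selection problem.

For a sequence $g$, let $S(g)$ be the number of sign changes of the $\ell$-th differences $\Delta^\ell g$, with zeros deleted. Least squares over $V_k=\{g:S(g)\le k\}$ needs no smoothing parameter [6, 14]. The natural information criterion is therefore
$$\hat g\in\operatorname*{argmin}_{g\in\mathbb R^n}\ \bigl\{\|y-g\|^2+c\,\sigma^2S(g)\log n\bigr\},\qquad \hat K=S(\hat g),\tag{1.1}$$
with $c>0$. We place no upper bound on $\hat K$.

Our main result, Theorem 5, gives a critical value $c^*(f)$ for every analytic $f$, and more generally when $f^{(\ell)}$ has finitely many zeros, each of a definite finite order. With probability tending to one, $\hat K=K$ if $c>c^*(f)$, and $\hat K>K$ if $c<c^*(f)$.

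Fitting the largest single error reduces the residual sum of squares by $2\sigma^2\log n$ and uses about $\ell$ sign changes. This is not the worst case. The same sign changes permit a spike whose two flanks fit noise on logarithmically many scales. As a function of the position of the spike, the improvement behaves like a branching random walk. When $f=0$, its maximum is $(\Gamma_\ell+o(1))\sigma^2\log n$, where $\Gamma_\ell>2$ for every $\ell$ and $\Gamma_1=3\sqrt3$.

Consistent estimates of $K$ are known from pilot smoothers [16] and from multiscale tests [5, 7, 17]. Penalties of order $\log n$ and minimal penalties have been studied for step functions and other families of linear models [3, 18]. To our knowledge, the critical penalty for (1.1) was not known for any $\ell$.

## §2. Convex Analysis of Sign Changes

Intervals are intervals of integers, and polynomials have degree less than $\ell$. A subscript $I$ restricts a Euclidean norm, an inner product or $S$ to the entries in $I$. We say that $g$ has *sign* $s\in\{\pm1\}$ on $I$ if $s\Delta^\ell g\ge0$ there. Constants $C$ do not depend on $n$. We use three elementary facts.

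**(F1)** Deleting a node does not increase the number of sign changes of the $\ell$-th divided differences, since the new ones are convex combinations of adjacent old ones. Similarly, sampling a function gives no more sign changes than its $\ell$-th derivative has [11].

**(F2)** If $S_I(g)\le k$, then $g$ minus any polynomial has at most $k+\ell$ monotone pieces on $I$.

**(F3)** Concatenating two sequences creates at most $\ell$ new differences, and hence at most $\ell+1$ new sign changes. If the first ends with sign $s$ and the second starts with sign $(-1)^\ell s$, parity reduces this bound to $\ell$.

The first lemma shows that each singularity of a fit costs $\ell$ sign changes.

**Lemma 1.** *If $S_I(v)\le k$, there is a set $\Pi\subset I$ of at most $\lfloor k/\ell\rfloor$ points, called poles, such that*
$$|v_t|\le C_\ell\,\|v\|_I\,\bigl(1+\operatorname{dist}(t,\Pi\cup\partial I)\bigr)^{-1/2},\qquad t\in I.$$

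**Proof:** Let $\|v\|_I=1$. For $v_t\ne0$, put $d_t=\lceil C_0/v_t^2\rceil$ and $J_t=[t-d_t,t+d_t]$, where $C_0$ is large.

Suppose $J_t\subset I$. On each side of $t$ choose $\ell$ points of $J_t$ at which $|v|\le Cd_t^{-1/2}\le C|v_t|/\sqrt{C_0}$. They can be chosen so that they and $t$ are at least $d_t/C$ apart. These $2\ell+1$ nodes give $\ell+1$ consecutive divided differences of order $\ell$. Each is dominated by its $v_t$ term, and these terms alternate in sign. By (F1), $S_{J_t}(v)\ge\ell$.

Select disjoint intervals $J_t\subset I$ greedily, in increasing order of $d_t$, and let $\Pi$ be the set of their centers. There are at most $k/\ell$ of them. Every $t$ with $v_t\neq0$ is within $2d_t$ of $\Pi\cup\partial I$. ∎

The second lemma joins a fit to the true function without creating a change point.

**Lemma 2.** *There is a constant $C=C_\ell$ with the following property. Let $J=[1,m]$ with $m\ge C$. Suppose that $s\Delta^\ell f\ge\mu>0$ on $J$, that $S_J(g)=0$, and that $\|g-f\|_J\le\mu m^{\ell+1/2}/C$. Then $g$ has sign $s$ on $J$, and $\Delta^\ell g\not\equiv0$.*

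*Moreover, some $g^*$ of sign $s$ equals $g$ on the first third of $J$, equals $f$ on the last sixth, and satisfies $\|g^*-f\|_J\le C\|g-f\|_J$. The same holds with the ends exchanged.*

**Proof:** Let $s=1$ and $u=g-f$. Sum $\Delta^\ell g$ against a fixed smooth nonnegative bump, rescaled to $J$. By summation by parts, the result is at least $\mu m/C'-C'm^{1/2-\ell}\|u\|>0$. This proves the first claim.

Let $\chi$ be a smooth cutoff on scale $m$, with values in $[0,1]$, equal to 1 up to $m/3$ and to 0 from $m/2$ on. Put
$$v_t=u_t+\sum_{\tau\le t-\ell}\binom{t-\tau-1}{\ell-1}(\chi_\tau-1)\,\Delta^\ell u_\tau .$$
Then $v=u$ on the first third, and $\Delta^\ell(f+v)=\chi\Delta^\ell g+(1-\chi)\Delta^\ell f\ge0$.

Sum by parts $\ell$ times in the formula for $v_t$. When all differences fall on the truncated binomial, we get a multiple of $u_t$ with coefficient at most 1 in modulus. All other coefficients are $O(1/m)$. Hence $|v_t|\le2|u_t|+C'm^{-1}\sum|u_\tau|$, and $\|v\|\le C'\|u\|$.

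On the second half of $J$, $v$ is a polynomial. Let $\tilde\chi$ be a smooth cutoff equal to 1 up to $2m/3$ and to 0 from $5m/6$ on. On the second half, $|\Delta^\ell(\tilde\chi v)|\le C'm^{-\ell-1/2}\|u\|\le\mu$. Take $g^*=f+\tilde\chi v$. ∎

## §3. The Cone of $\ell$-Monotone Sequences

From now on $\sigma=1$ and $0<\theta<1/2$. We write
$$L=\log n,\qquad \lambda=\sqrt{L\log L},\qquad R=\lceil\exp(L^{0.01})\rceil .$$
Thus $R$ exceeds every power of $L$, while $R=n^{o(1)}$. The *gain* of $u$ on $I$ is
$$G_I(u)=2\langle u,\epsilon\rangle_I-\|u\|_I^2 .$$
Criterion (1.1) maximizes $G(g-f)-cL\,S(g)$.

For a polyhedral convex cone, the maximal gain $Z$ is the squared norm of the projection of $\epsilon$, and $\sqrt Z$ is 1-Lipschitz in $\epsilon$. Let $N$ be the dimension of the smallest face containing the projection. Its law is given by the intrinsic volumes of the cone. From [15], ${\bf E}Z={\bf E}N$ and
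$${\bf E}e^{\theta Z}={\bf E}(1-2\theta)^{-N/2}\le\exp\bigl(\theta\,{\bf E}Z/(1-2\theta)\bigr).\tag{3.1}$$
For nondecreasing sequences of length $m$, ${\bf E}Z\le\log(em)$ [1]. Summing over partitions, the maximal gain $Z$ over sequences of length $m$ with at most $j$ monotone pieces satisfies
$${\bf E}e^{\theta Z}\le(em)^{C_\theta j}.\tag{3.2}$$

We pass between scales by averaging. For $u$ on $I$, let $u^h$ be the sequence of its sums over $\lfloor|I|/h\rfloor$ consecutive groups of $h$ points, divided by $\sqrt h$. Then $\epsilon^h$ is standard normal and $\|u^h\|\le\|u\|$. Averaging preserves the sign of the differences of any order, and it at most doubles the number of monotone pieces.

Let $\mathcal E$ be the event that the following hold for every interval $I\subset[1,n]$.

**(E1)** $|\langle v,\epsilon\rangle_I|\le\lambda\|v\|_I$ for all monotone $v$.

**(E2)** $|\langle v,\epsilon^h\rangle|\le\lambda\|v\|$ whenever $|I|/h\le R^2$ and $v$ has at most $L^{0.7}$ monotone pieces.

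By (3.2) and a union bound, ${\bf P}(\mathcal E^c)$ decays faster than every power of $n$. By Hölder's inequality, $\mathcal E^c$ contributes $o(1)$ to ${\bf E}e^{\theta Z}$ whenever $Z$ is at most the maximal monotone gain on an interval. All pathwise estimates below are made on $\mathcal E$.

Write $\|u\|_{BV}=\max|u|+\sum|\Delta u|$. Expanding $u$ in step functions and applying (E1) within each group gives
$$|\langle u,\epsilon\rangle_I-\langle u^h,\epsilon^h\rangle|\le C\lambda\sqrt{h-1}\,\|u\|_{BV}.\tag{3.3}$$

We now define
$$\mathcal C_m=\{u\in\mathbb R^m:(-\Delta)^ju\ge0\ \text{ for }0\le j\le\ell\},\qquad Z_m=\max_{u\in\mathcal C_m}G(u).$$

**Theorem 1.** *The limit $\Lambda(\theta)=\lim_m\log{\bf E}e^{\theta Z_m}/\log m$ exists and is convex. Moreover $\nu=\Lambda'(0+)>0$, and*
$$-\tfrac\nu2\log(1-2\theta)\le\Lambda(\theta)\le\tfrac12\bigl((1-2\theta)^{-1/2}-1\bigr).\tag{3.4}$$
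*For $\ell=1$ the upper bound is an equality.*

**Proof:** Put $\varphi(m)=\log{\bf E}e^{\theta Z_m}$, so that $\varphi(m)\le C\log(em)$. Let $B$ be a large integer, and suppose $\log^2B\le L\le\log^5B$. Set $a_0=R$, $h_i=\lfloor a_i/R\rfloor$ and $a_{i+1}=a_i+Bh_i$. Then $a_{i+1}\ge a_iB/(2R)$.

The maximizer for $Z_n$ satisfies $u_t\le\lambda/\sqrt t$. Averaging it over groups of $h_i$ points on $(a_i,a_{i+1}]$ gives an element of $\mathcal C_B$. The errors in (3.3) total $o(1)$. We bound $[1,R]$ and the last incomplete piece by (3.2). By independence,
$$\varphi(n)\le\frac{L}{\log(B/2R)}\,\varphi(B)+C\log(BR).$$
Hence $\varphi(n)/\log n\le\varphi(B)/\log B+(\log B)^{-1/2}$. Every large integer is reached from $B$ by a chain of such steps, with total error at most $2(\log B)^{-1/2}$. So the limit exists.

By (3.1) and Jensen's inequality, $\theta{\bf E}Z_m\le\varphi(m)\le\theta{\bf E}Z_m/(1-2\theta)$. Thus ${\bf E}Z_m/\log m\to\nu$. Jensen's inequality applied to $N$ gives the lower bound in (3.4).

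For $\ell=1$, $\mathcal C_m$ is a Weyl chamber of type B, and ${\bf E}z^N=\prod_{i=1}^m(z+2i-1)/(2i)$ [10]. This product has order $m^{(z-1)/2}$, which gives the stated equality. The cones decrease as $\ell$ increases, which gives the upper bound.

Finally, let $\phi_\tau(t)=\binom{\tau-t+\ell-1}{\ell-1}$ for $1\le t\le\tau$, and $\phi_\tau(t)=0$ for $t>\tau$. Then $(-\Delta)^\ell\phi_\tau$ is the unit mass at $\tau$. The unit vectors $e_i$ proportional to $\phi_{4^i}$ satisfy $\langle e_i,e_j\rangle\le C2^{-|i-j|}$. Testing with a multiple of $\sum_{4^i\le m}\langle e_i,\epsilon\rangle_+e_i$ gives $Z_m\ge C^{-1}\sum\langle e_i,\epsilon\rangle_+^2$. Hence $\nu>0$. ∎

Our constants are
$$\Gamma(p,q)=\inf_{0<\theta<1/2}\frac{p+2q\Lambda(\theta)}{\theta},\qquad\Gamma_\ell=\Gamma(1,1).\tag{3.5}$$
Here $n^p$ will count positions, and $qL$ will be the logarithmic range of scales available on each side. The function $\Gamma$ is homogeneous, concave and nondecreasing, and $\Gamma(p,q)\ge2p+2q\nu$. In particular,
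$$2<\Gamma_\ell\le\Gamma_1=\min_\theta\frac1{\theta\sqrt{1-2\theta}}=3\sqrt3 .$$

We next show that every band of scales contributes at the same rate. Let $\mathcal B(a,b)$ be the cone generated by the $\phi_\tau$ with $a<\tau\le b$. Its elements are $\ell$-monotone, vanish beyond $b$, and are polynomials on $[1,a]$. Therefore
$$\max u\le C\|u\|/\sqrt a,\qquad u\in\mathcal B(a,b),\ a\geq1.\tag{3.6}$$
Define
$$Y(a,b)=\max_{u\in\mathcal B(aR,b)}\bigl\{2\langle u,\epsilon\rangle_{(a,b]}-\|u\|^2\bigr\}.$$
This variable uses only the noise in $(a,b]$. By (3.6) and (E1), it differs by $o(1)$ from the maximal gain over $\mathcal B(aR,b)$.

**Lemma 3.** *Let $a=n^{\alpha+o(1)}$ and $b=n^{\beta+o(1)}\le n$ be positive integers, with $0\le\alpha<\beta$. Then ${\bf E}e^{\theta Y(a,b)}=n^{(\beta-\alpha)\Lambda(\theta)+o(1)}$, and $Y(a,b)/L\to(\beta-\alpha)\nu$ in probability.*

**Proof:** Average over groups of $a$ points. By (3.3) and (3.6), $Y(a,b)$ is at most a copy of $Z_{\lfloor b/a\rfloor}$ plus $o(1)$. This gives the upper bound.

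For the lower bound, fix a small $\delta>0$. Write the maximizer for $Z_b$ as $u=\sum_{\tau\le b-\ell}c_\tau\phi_\tau+P$. Here $c_\tau\ge0$, and by Newton's formula the polynomial $P$ is nonnegative and nonincreasing on $[1,b]$. Let $u[x,y]$ be the part of the sum with $x<\tau\le y$.

All terms are nonnegative, so the squared norms of parts with disjoint ranges add up to at most $\|u\|^2\le\lambda^2$. Hence there are powers of $R$, say $a'\in[a,an^\delta]$ and $b'\in[bn^{-\delta},b/R^2]$, for which $u[a',a'R]$ and $u[b',b'R]$ have norm at most $L^{0.01}$. The part beyond $b'R$, together with $P$, is a polynomial on $[1,b'R]$. It therefore has norm $o(1)$ on $[1,b']$.

On $(a',b']$, $u$ thus equals $u[a'R,b']$ plus a monotone sequence of norm $O(L^{0.01})$. On $(b',b]$ we average over groups of $b'/R$ points. We obtain
$$Z_b\le Z_{a'}+Y(a',b')+Z'+o(L),$$
where $Z'$ is a copy of $Z_m$ for some $m\le Rn^\delta$.

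For each of the $O(L^2)$ possible pairs $(a',b')$, the three variables on the right are independent. Also $Y(a',b')\le Y(a,b)+o(1)$. Therefore
$$n^{\beta\Lambda}\le n^{(\alpha+2\delta)\Lambda+o(1)}\,{\bf E}e^{\theta Y(a,b)} .$$
Let $\delta\to0$. The last claim follows from (3.1) for the cone $\mathcal B(aR,b)$, on letting $\theta\to0$, and from Gaussian concentration. ∎

## §4. Gain from False Change Points

A *spike of sign $s$ centered at $t$* is a sequence $w$ with
$$w_{t+i}=s\,v^+_i,\qquad w_{t+1-i}=s\,v^-_i\qquad(i\ge1),$$
where $v^\pm\in\mathcal B(0,b)$ for some $b$. It has sign $s$ up to $t$ and sign $(-1)^\ell s$ after $t$. By (F3), it uses at most $\ell$ sign changes.

**Theorem 2.** *Fix $0<q<p\le1$, $j\ge1$ and $\delta>0$. Let $A\subset[1,n]$ be a deterministic interval of length $n^{p+o(1)}$. With probability tending to one, $A$ contains $j$ adjacent intervals of length $\lfloor n^q\rfloor$ that support spikes with total gain at least*
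$$\bigl(\Gamma(p-q+jq,\,jq)-\delta\bigr)L .$$
*The signs of the spikes may be prescribed, and each center lies in the middle half of its interval.*

**Proof:** Let $H(x)=\sup_\theta\{\theta x-2\Lambda(\theta)\}$. Let $X$ be the best gain of such a spike in one fixed interval. We show that, for $x>2\nu$, $\eta>0$ and large $n$,
$${\bf P}\bigl(X\ge(qx-\eta)L\bigr)\ge n^{-q(H(x)-1)_+-\eta}.\tag{4.1}$$
This suffices. Indeed, take $jqx$ just below $\Gamma(p-q+jq,jq)$. Then $x>2\nu$ and $jq(H(x)-1)_+<p-q$, while $A$ provides $n^{p-q+o(1)}$ independent trials.

Fix a small $\gamma>0$ and large integers $M,M'$. Put $B=n^{q/M}$ and $a_i=\lfloor B^{i/M'}\rfloor$. For a center $t$, compute $Y(a_{i-1},a_i)$ from the noise on each side of $t$, multiplied by the prescribed sign. For each *level* $1\le l<M$, let $X_l(t)$ be the sum of the $2M'$ variables with $(l-1)M'<i\le lM'$.

The sum of all the maximizers is a spike. By (3.6), the inner products between different maximizers are $o(1)$. Hence $X\ge\sum_lX_l(t)-o(1)$.

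*One level.* Tilt the law by $e^{\theta_nX_l(t)}$, with $\theta_n$ chosen so that the tilted mean of $X_l(t)$ is $x\log B$. By Lemma 3, and since $\Lambda(\theta)\to\infty$ as $\theta\to1/2$, such a $\theta_n$ exists and stays away from $1/2$.

The summands remain independent under the tilt. By Lemma 3 at a slightly larger $\theta$, each has second moment at most $C(\log B/M')^2$ for large $n$, with $C$ independent of $M'$. For large $M'$, Chebyshev's inequality gives tilted probability at least $1/2$ to the event $|X_l(t)-x\log B|\le\gamma\log B$. Undoing the tilt,
$${\bf P}\bigl(X_l(t)\ge(x-\gamma)\log B\bigr)\ge B^{-H'},\qquad H'=H(x)+\gamma.\tag{4.2}$$

*Two centers.* Let $A_t$ be the event that the event in (4.2) occurs at every level. Suppose $B^l\le1+|t-t'|<B^{l+1}$. The levels below $l$ at $t$, the levels below $l$ at $t'$, and the levels above $l+2$ at $t$ use disjoint sets of errors. Thus
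$${\bf P}(A_t\cap A_{t'})\le{\bf P}(A_t)^2B^{H'(M-l+3)}.$$
The proportion of such pairs is at most $CB^{l+1-M}$. If $T$ is the number of centers at which $A_t$ occurs, then
$$\frac{{\bf E}T^2}{({\bf E}T)^2}\le C\sum_{l=0}^{M}B^{(H'-1)(M-l)+3H'+1}\le n^{q(H'-1)_++O(1/M)}.$$
Since ${\bf P}(T>0)\ge({\bf E}T)^2/{\bf E}T^2$, this proves (4.1). ∎

The division into levels is Kistler's multiscale second moment method [13]. Formula (3.5) has the form of the speed of a branching random walk [12].

We now show that nothing does better than spikes. Assume $K<\infty$ and fix a constant $D$. An interval $W$ of length $m$ is *admissible* if both of the following hold:

- Some polynomial $P$ satisfies $\max_W|f-P|\le L^Dm^{-1/2}$.
- Some piecewise polynomial $f_0$ with at most $L^{0.6}$ pieces satisfies $\|f-f_0\|_W\le DL^{0.3}$.

An end of $W$ is *tame* for $u$ if $|u|\le L^Dm^{-1/2}$ within distance $m/L^D$ of that end.

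**Theorem 3.** *Fix $k$, and put $j=\lfloor k/\ell\rfloor$. For each admissible $W$ there are random variables $U_W,U_W^-,U_W^+$ such that, for every $\theta$ and uniformly in $W$,*
$${\bf E}e^{\theta U_W}\le m^{j(1+2\Lambda(\theta))}n^{o(1)},\qquad{\bf E}e^{\theta U_W^\pm}\le m^{\Lambda(\theta)}n^{o(1)}.\tag{4.3}$$
*On $\mathcal E$, for large $n$, every $u=g-f$ with $S_W(g)\le k$ satisfies the following.*

*(a) If $G_W(u)\ge-CL$, then $\|u\|_W\le C'\lambda$. If $\|u\|_W\le CL^{0.46}$, then $|G_W(u)|=o(L)$.*

*(b) $G_W(u)\le U_W+U_W^-+U_W^+$. The term $U_W^-$ may be omitted if the left end is tame, and $U_W^+$ if the right end is tame.*

**Proof:** Both $g-f_0$ and $f-f_0$ have $O(L^{0.6})$ monotone pieces. By (E1), $|\langle u,\epsilon\rangle_W|\le CL^{0.3}\lambda(\|u\|_W+L^{0.3})$. So $\|u\|_W>L$ implies $G_W(u)<-L^2/2$. Our variables will be nonnegative, so we may assume $\|u\|_W\le L$.

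Apply Lemma 1 to $v=g-P$. Let $\Pi'$ consist of the at most $j$ poles and those ends that are not tame. Then
$$|v_t|\le L^{O(1)}\bigl(1+\min\{m,\operatorname{dist}(t,\Pi')\}\bigr)^{-1/2}.\tag{4.4}$$
Assign each point within distance $m/R$ of $\Pi'$ to a nearest element of $\Pi'$. This produces at most two intervals, called *flanks*, at each pole, and one at each end in $\Pi'$. The rest of $W$ consists of boundedly many *outer* intervals. If $m\le R^2$, we treat all of $W$ as outer.

*Outer intervals.* Here $\|u\|_{BV}\le L^{O(1)}\sqrt{R/m}$. Averaging with $h=\lceil m/R^2\rceil$ therefore makes an error $o(1)$. Applying (E2) to $(g-f_0)^h$ and $(f-f_0)^h$ gives
$$|\langle u,\epsilon\rangle|\le C\lambda(\|u\|+L^{0.3}).\tag{4.5}$$
On a flank, $f-P$ has norm at most $L^{O(1)}/\sqrt R$. By (F2) and (E1), we have $G(u)=G(v)+o(1)$ there, and (4.5) holds there as well. So (4.5) holds on $W$, which proves (a).

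For (b) we may now assume $\|u\|_W\le C\lambda$. The gain on an outer interval is then at most the gain of $(g-f_0)^h$ against $\epsilon^h$, plus $o(L)$. By (3.2), it is bounded by a variable whose exponential moments are $n^{o(1)}$.

*Flanks.* Number the points of a flank $1,2,\dots$ outward from its pole or end, so that $|v_i|\le L^{O(1)}/\sqrt i$. Divide the flank into the zones $[1,R],(R,R^2],\dots$. Mark the first zone, the last zone, and each zone in which a new sign of $\Delta^\ell v$ begins. Also mark the zone just before each of these. Only boundedly many zones are marked.

On a marked zone $(a,aR]$, average over groups of $a/R$ points. The first zone needs no averaging. By (3.2), the gain is bounded by a variable whose exponential moments are $R^{O(1)}=n^{o(1)}$.

Now let $(a,b]$ be a maximal run of unmarked zones. After replacing $v$ by $-v$ if necessary, $(-\Delta)^\ell v\ge0$ on $(a,bR]$. Let $Q$ be the polynomial interpolating $v$ at $\ell$ nodes $x_1<\dots<x_\ell$ spread evenly over $[bR/2,bR]$. By (4.4), $\|Q\|_{[1,b]}\le L^{O(1)}/\sqrt R$.

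The sequence $v-Q$ is $\ell$-monotone on $(a,b]$. To see this, take nodes $t_0<\dots<t_r$ in $(a,b]$. The recurrence for divided differences gives
$$(-1)^{r+i}[t_0,\dots,t_r,x_1,\dots,x_i](v-Q)\ge0\qquad(r+i\le\ell),$$
by induction upward in $r$ and downward in $i$. The case $i=0$ is the assertion.

Averaging over groups of $a/R$ points now bounds the gain on $(a,b]$ by a copy of $Z_{m'}$ plus $o(1)$, where $m'\le bR/a$. By Theorem 1, its exponential moment is at most $(b/a)^{\Lambda}n^{o(1)}$.

*Summation.* For given marks and signs, the bounding variables of a flank are independent. The product of their exponential moments is at most $m^\Lambda n^{o(1)}$. There are $L^{O(1)}$ choices of marks and signs.

For a flank at an end of $W$, include the index of its last zone among these choices, and extend $v$ by zero to fill that zone as far as $W$ allows. The maximum over all choices then does not depend on the poles. Call it $U_W^\pm$.

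For given $\Pi'$, the remaining flanks, at most $2j$ in number, and the outer intervals are disjoint. Let $U_W$ be the maximum of the sum of their bounds, over the $O(m^j)$ sets $\Pi'$ and all other choices. Bounding the exponential of a maximum by a sum gives (4.3). ∎

**Theorem 4.** *Let $f$ be a polynomial of degree less than $\ell$. For fixed $k$, let $\hat g_k$ be a least squares fit in $V_k$. Then, in probability and in mean,*
$$\frac{\|\hat g_k-f\|^2}{\sigma^2\log n}\longrightarrow2\nu+\Big\lfloor\frac k\ell\Big\rfloor\,\Gamma_\ell .$$
*For unimodal regression of a constant function, the limit is $1+3\sqrt3$.*

**Proof:** We may take $f=0$. Then $\|\hat g_k\|^2=\max_{V_k}G$. Put $j=\lfloor k/\ell\rfloor$, and apply Theorem 3 to $W=[1,n]$. Markov's inequality with the optimal $\theta$ gives $U_W\le(j\Gamma_\ell+\delta)L$ with probability tending to one. With small $\theta$ it gives $U_W^\pm\le(\nu+\delta)L$.

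Conversely, use Theorem 2 with $p=1$ and $q$ close to 1 to place one spike in each of $j$ disjoint interior intervals. At each end of $[1,n]$, place the maximizer for $Y(1,\lfloor n^q\rfloor)$ from Lemma 3. Choose all signs so that neighboring flanks have the same sign. The sum has at most $j\ell$ sign changes and has the required gain. The first sign may be prescribed, so the unimodal case is included.

Convergence in mean follows because $\|\hat g_k\|$ is 1-Lipschitz in $\epsilon$. ∎

Logarithmic risk bounds without sharp constants are known for unimodal fits [2, 4, 9] and for S-shaped fits [8]. Riedel [16] notes that the basic comparison inequality for a convex cone does not extend to the union $V_k$. Theorem 4 gives the exact first order cost of this union when the true function is a polynomial.

## §5. Model Selection with Geometric Fidelity

Let $f\in C^\ell[0,1]$, and let $\mathcal Z$ consist of $0$, $1$ and the zeros of $f^{(\ell)}$. We say that $f$ has *finite type* if $\mathcal Z$ is finite and each $z\in\mathcal Z$ has an order $r_z\ge0$ with $|f^{(\ell)}(x)|\asymp|x-z|^{r_z}$ near $z$. A function analytic on $[0,1]$ either has finite type or satisfies $f^{(\ell)}\equiv0$.

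For $z\in\mathcal Z$, put $b_z=(2\ell+2r_z)/(2\ell+2r_z+1)$. For $0\le\alpha\le1-b_z$, put
$$q=\frac{2\ell+2r_z\alpha}{2\ell+1},\qquad p=\begin{cases}1-\alpha,&\ell\text{ even},\\ (1-\alpha+q)/2,&\ell\text{ odd}.\end{cases}\tag{5.1}$$
At distance $n^{-\alpha}$ from $z$, about $n^q$ consecutive samples are needed to distinguish $f$ from a polynomial. At $\alpha=1-b_z$ we have $p=q=b_z$. Define
$$c_1=\max_{z,\alpha}\frac{\Gamma(p,q)}{\ell},\qquad c_2=\max_{z\text{ a change point}}\frac{b_z\Gamma_\ell}{\ell-1},\qquad c^*(f)=\max(c_1,c_2).\tag{5.2}$$
The term $c_2$ is included only when $\ell\ge3$ is odd and $K\ge1$. When $f^{(\ell)}\equiv0$, put $K=0$ and $c^*(f)=\Gamma_\ell/\ell$.

**Theorem 5.** *Suppose that $f$ has finite type or that $f^{(\ell)}\equiv0$.*

*(i) If $c>c^*(f)$, then ${\bf P}(\hat K=K)\to1$. With probability tending to one, each change point $z$ of $f$ lies within $Cn^{b_z-1}\sqrt{\log n}$ of a change point of $\hat g$.*

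*(ii) If $0<c<c^*(f)$, then ${\bf P}(\hat K>K)\to1$.*

**Proof:** Write $g=\hat g$ and $u=g-f$. Replace $g$ by $f$ on an arbitrary interval $I$. Optimality and (F3) give
$$G_I(u)\ge cL\,\bigl(S_I(g)-K-2\ell-2\bigr).\tag{5.3}$$
Until Step 6, $f$ has finite type.

*Step 1: windows.* Let $nz$ be the point of $n\mathcal Z$ nearest to $t$, and put $d=|t-nz|$. Define a length $\rho(t)$ by
$$\rho(t)^{-\ell-1/2}=n^{-\ell}\bigl(\max(d,n^{b_z})/n\bigr)^{r_z}.$$
Partition $[1,n]$ into *blocks* whose lengths are comparable to $\rho$. The $i$-th block from $nz$ has length of order $n^{b_z}i^{-2r_z/(2\ell+2r_z+1)}$. On each block, $f$ is within Euclidean distance $O(1)$ of a polynomial. By Taylor's theorem, every interval meeting at most $L^{0.6}$ blocks is admissible, provided $D$ is large.

Group the blocks into *cells* of about $L^{0.4}$ blocks, and the cells into *stretches* of about $L^{0.1}$ cells. Call a stretch *clean* if $g$ has no sign change on it, and no point of $n\mathcal Z$ lies in it or in a neighboring stretch. The first and last stretches count as containing the endpoints. On a clean stretch, $\rho$ varies by a bounded factor and $|\Delta^\ell f|\asymp\rho^{-\ell-1/2}$.

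By (5.3) and Theorem 3(a), $\|u\|\le C\lambda$ on each clean stretch. In its middle third we can therefore choose a cell $J$ with $\|u\|_J\le L^{0.46}$. For this cell, the quantity $\mu|J|^{\ell+1/2}$ of Lemma 2 is at least $L^{0.6}/C$, so that lemma applies.

The chosen cells separate $[1,n]$ into intervals, which we call *windows*. For a window $W$, let $k_W$ be the number of sign changes of $g$ on $W$ together with its adjoining chosen cells. Let $K_W$ be the number of change points of $f$ in $W$. We have the following properties.

- By Lemma 2, $S(g)=\sum_Wk_W$. For a window between two chosen cells, $k_W\equiv K_W\pmod2$.
- A subinterval $I$ of a window and its adjoining cells meets at most $S_I(g)+C$ stretches.
- An end of $W$ next to a chosen cell is tame if $k_W$ is bounded and $D$ is large. This follows from Lemma 1 with $k=0$, applied to $g-P$ on the clean stretch.

Apply Lemma 2 in the cells adjoining $W$, and set the fit equal to $f$ on $W$. By Theorem 3(a), the resulting sequence $g^W$ satisfies
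$$S(g^W)\le S(g)-k_W+K_W,\qquad G(g^W-f)=G(u)-G_W(u)+o(L).\tag{5.4}$$

*Step 2: two improvements of $g^W$.* Fix $\delta>0$. With probability tending to one, the following modifications are available.

(A) Suppose $W$ reaches an endpoint $z$ of $[0,1]$. At that end, add the maximizer for $Y(1,\lfloor n^{b_z}\rfloor)$, signed so that its $\ell$-th differences agree in sign with those of $f$. This creates no sign change. By Lemma 3, it gains at least $(b_z\nu-\delta)L$.

(B) Suppose $\ell$ is odd and $W$ contains a change point $z$, at which $f^{(\ell)}$ passes from sign $s$ to sign $-s$. Take $\eta>0$ small. By Theorem 2, the interval $(nz,nz+n^{b_z-\eta}]$ supports a spike of sign $s$ with gain at least $(b_z\Gamma_\ell-\delta)L$. Let $t$ be its center.

On $(nz,t]$, replace $f$ by the polynomial through its last $\ell$ samples up to $nz$. This change has norm $O(n^{-\eta})$, so its effect on the gain is $o(1)$. Then add the spike. Near $z$, the result has sign $s$ up to $t$ and sign $-s$ afterward. By (F3), it uses at most $\ell$ sign changes in place of one.

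*Step 3: $k_W$ is bounded when $c>c^*$.* Put $b=\max_zb_z$, so that $b\Gamma_\ell/\ell\le c_1<c$. Suppose $k_W\ge k_0$. Then some interval $I$ has $S_I(g)=k_0$ and meets at most $k_0+C$ stretches. It is admissible and has length at most $n^{b+o(1)}$.

Apply (4.3) with the $\theta$ that attains $\Gamma_\ell$, and take a union bound over at most $n^2$ intervals. With probability tending to one, every such $I$ satisfies
$$G_I(u)\le(k_0b\Gamma_\ell/\ell+C)L,$$
where $C$ does not depend on $k_0$. For large $k_0$ this contradicts (5.3).

Thus every window meets boundedly many stretches. It is admissible, it contains at most one point of $n\mathcal Z$, and it satisfies $k_W\ge K_W$.

*Step 4: proof of (i).* Suppose $e=k_W-K_W>0$ for some window, and put $j=\lfloor k_W/\ell\rfloor$. We show that the $e$ extra sign changes can be removed at a loss of at most $(ec^*+2\delta)L+o(L)$ in gain. For small $\delta$, this contradicts optimality.

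First suppose $W$ contains no point of $n\mathcal Z$, and let its distance from the nearest one be $n^{1-\alpha}$. Its length is $n^{q+o(1)}$, with $q$ as in (5.1). Windows are unions of cells, so each dyadic range of distances contains at most $n^{1-\alpha-q+o(1)}$ possible windows. Both ends are tame. By (4.3) and a union bound, with probability tending to one, all these windows satisfy
$$G_W(u)\le\bigl(\Gamma(1-\alpha-q+jq,\,jq)+\delta\bigr)L.\tag{5.5}$$
By compactness in $\alpha$, finitely many values of $\theta$ suffice for this bound.

Here $e=k_W$ is even. The $\Gamma$ term in (5.5) is at most $ec_1$, as the following cases show.

- If $j=0$, the term is at most $2/(2\ell+1)$, whereas $c_1\ge4/(2\ell+1)$.
- If $\ell$ is even and $j\ge1$, or $\ell$ is odd and $j\ge2$, then $1-\alpha-q+jq\le jp$. The term is at most $j\Gamma(p,q)\le ec_1$.
- If $\ell$ is odd and $j=1$, then $e\ge\ell+1$. Since $p\ge\ell/(\ell+1)$, the term is at most $\frac{\ell+1}\ell\Gamma(p,q)\le ec_1$.

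Equation (5.4) now gives the claim for these windows.

Next suppose $W$ contains a point $nz$. There are only $L^{O(1)}$ possible windows of this kind, each of length $n^{b_z+o(1)}$. If $z$ is interior, Theorem 3 gives $G_W(u)\le(jb_z\Gamma_\ell+\delta)L$. If $z$ is an endpoint, there is an additional term $b_z\nu L$, which we recover by (A). There are three cases.

- If $K_W=0$ or $\ell$ is even, then $j\le e/\ell$. When $K_W=1$, this uses the fact that $e$ is even. Hence $jb_z\Gamma_\ell\le ec_1$.
- If $K_W=1$ and $\ell\ge3$ is odd, then $j\ell\le e+1$ implies $j\le e/(\ell-1)$. Hence $jb_z\Gamma_\ell\le ec_2$.
- If $K_W=1$ and $\ell=1$, then $j=e+1$. Modification (B) recovers one spike at no cost, which leaves $eb_z\Gamma_1\le ec_1$.

Thus $k_W=K_W$ for every window, and $\hat K=K$. The window at $z$ has length $O(n^{b_z}\sqrt L)$, which gives the bound on the locations.

*Step 5: proof of (ii).* Suppose $S(g)\le K$. Then every window again meets boundedly many stretches and satisfies $k_W\ge K_W$. Hence $k_W=K_W$ throughout. We construct a better fit.

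Suppose $c<c_2$, and take the window at a change point $z$ attaining $c_2$. Since $\lfloor1/\ell\rfloor=0$, Theorem 3 gives $G_W(u)\le\delta L$. By (5.4) and (B), at most $\ell-1$ extra sign changes gain at least $(b_z\Gamma_\ell-3\delta)L$. For small $\delta$ this exceeds their penalty.

Suppose instead that $c<c_1$. By continuity, choose $z$ and $\alpha<1-b_z$ with $\Gamma(p,q)>c\ell$. Choose an interval $A$ whose length and whose distance from $nz$ are both a small constant times $n^{1-\alpha}$. On $A$, the fit $g$ has the sign $s$ of $f^{(\ell)}$. Applying (5.3), Theorem 3(a) and Lemma 1 to triples of adjacent stretches gives
$$\max_A|u|\le L^{O(1)}n^{-q/2}.$$
Fix a small $\eta>0$. On any subinterval of $A$ of length $2n^{q-\eta}$, the norm of $u$ is at most $n^{-\eta/3}$. A spike with nonnegative gain has norm $O(\lambda)$. If it is supported on such a subinterval, its inner product with $u$ is therefore $o(1)$.

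If $\ell$ is even, add to $g$ one spike of sign $s$, supplied by Theorem 2 with exponents $1-\alpha$ and $q-\eta$. This creates at most $\ell$ sign changes and gains at least $(\Gamma(p,q)-\delta)L$.

If $\ell$ is odd, use Theorem 2 with $j=2$. It supplies spikes of signs $s$ and $-s$, centered at $t_1<t_2$. On $(t_1,t_2]$, replace $g$ by a Taylor polynomial of $f$, which changes the gain by $o(1)$. Then add both spikes. The three resulting pieces have signs $s,-s,s$. By (F3), this creates at most $2\ell$ sign changes, and it gains at least $(2\Gamma(p,q)-\delta)L$.

In each case the gain exceeds the penalty when $\delta$ and $\eta$ are small. This contradicts optimality.

*Step 6: $f^{(\ell)}\equiv0$.* Every interval is now admissible. If $c>\Gamma_\ell/\ell$, the argument of Step 3 with $b=1$ bounds $\hat K$, and Theorem 4 then gives $\hat K=0$. If $c<\Gamma_\ell/\ell$, Theorem 4 shows that $V_\ell$ is preferred to $V_0$. ∎

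**Corollary.** *(a) Let $\ell'=\ell-1$ for odd $\ell\ge3$, and $\ell'=\ell$ otherwise. Criterion (1.1) is consistent at every function analytic on $[0,1]$ if $c>\Gamma_\ell/\ell'$. It is inconsistent at some such function if $c<\Gamma_\ell/\ell'$. For $\ell=1$ this threshold is $3\sqrt3$.*

*(b) Let $f\in C^{\ell+1}[0,1]$. Suppose that $f^{(\ell)}$ has $K\ge1$ zeros, all simple and interior. Then*
$$c^*(f)=\begin{cases}12\sqrt3/5,&\ell=1,\\[4pt] \dfrac1\ell\,\Gamma\Bigl(1,\dfrac{2\ell}{2\ell+1}\Bigr),&\ell\text{ even},\\[8pt] \dfrac{2\ell+2}{2\ell+3}\cdot\dfrac{\Gamma_\ell}{\ell-1},&\ell\ge3\text{ odd}.\end{cases}$$

**Proof:** (a) Since $p,q,b_z\le1$, we have $c^*(f)\le\Gamma_\ell/\ell'$. If $\ell'=\ell$, equality holds for $f=0$. Otherwise take $f=(x-\frac12)^{\ell+r}$ with $r$ odd and large.

(b) The interior zeros have $r_z=1$, and the endpoints have $r_z=0$. The endpoints contribute no more to $c_1$ than the common value at $\alpha=0$.

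For $\ell=1$, we have $p=(5-\alpha)/6$ and $q=(2+2\alpha)/3$. Taking $\theta=1/3$ gives $\Gamma(p,q)\le3\bigl(p+(\sqrt3-1)q\bigr)$. This bound increases with $\alpha$. It is attained at $\alpha=1/5$, where $p=q=4/5$.

For even $\ell$, put $a=2\ell/(2\ell+1)\ge4/5$, and let $\theta$ attain $\Gamma(1,a)$. Then $1+2a\Lambda(\theta)<3\sqrt3/2$, so $\Lambda(\theta)<1$. It follows that $p+2q\Lambda(\theta)$ decreases with $\alpha$, and the maximum is at $\alpha=0$.

For odd $\ell\ge3$, we have $c_2>\Gamma_\ell/\ell\ge c_1$. ∎

Part (b) uses the nondegeneracy assumption under which Riedel [16] counts the false change points of kernel smoothers. Under this assumption, the critical penalty depends neither on $f$ nor on $K$. For even $\ell$ it is set by spikes far from the true change points, and for odd $\ell$ by spikes close to them.

Schwarz's penalty with one parameter per change point corresponds to $c=1$. By (5.2), it overfits at every analytic function when $\ell=1$ or $\ell=2$. For $\ell=1$, every $c<2\sqrt3$ does so. Since $\hat K$ is monotone in the penalty, Theorem 5 remains valid when $\sigma^2$ is replaced by a consistent estimate.

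We make no claim at $c=c^*(f)$. For $\ell\ge2$, the constants are determined by Theorem 1 and (3.5), but we have not given them in closed form.
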